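# A Short Proof of Finite-Time Writing in Memristive Crossbar Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memristor stores information in its instantaneous conductance, or memductance. Heidema, van Waarde, and Besselink proposed a feedback controller, with gain $\alpha$ and pulse length $T$, that writes a prescribed value to a flux-controlled memristor in a crossbar array with switches. Their main theorem states that every attainable value is reached within any tolerance $\epsilon>0$, provided that the memductance is strictly increasing and $\beta$-Lipschitz in the flux and that $\alpha T<2/\beta$. We give a simpler proof under the same hypotheses: every feedback pulse shortens the distance to the desired flux by more than $\epsilon\min\{\alpha T,\,2/\beta-\alpha T\}$. This one-line estimate replaces the quadratic Lyapunov computation, the stability theorem, and the passage to the limit. It also bounds the writing time explicitly.

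## I. INTRODUCTION

Computing directly in memory is a promising way to save energy. Memristors, introduced by Chua [1], suit this purpose because their conductance can be adjusted by a voltage and persists once that voltage is removed. A crossbar array of memristors stores a matrix and multiplies vectors by it [2]. First, however, the matrix has to be written to the array.

Heidema, van Waarde, and Besselink [3] solved this problem with a sampled feedback controller, and later treated layered networks of arrays [4]. Their main result [3, Theorem 2] is proved in four stages:

1. The increment of the squared flux error is expanded.
2. Its cross term is estimated by the squared memductance error.
3. Lyapunov theory turns the resulting strict decrease into global convergence.
4. Convergence and continuity show that the tolerance is met in finite time.

The closed loop is a scalar gradient iteration, for which other arguments are known. The textbook approach, see [5, Ch. 5], keeps the first two stages and sums the quadratic inequalities, which gives a bound of order $1/\epsilon^2$ on the number of steps. Arguments specific to the real line were given by Hillam [6], for steps small enough to make the iterates monotone, and by Borwein and Borwein [7], who allow longer steps and follow the changes of direction. Recently, Liu [8, App. A.2] obtained sharp scalar bounds by grouping the steps between successive crossings of the target. The worst-case order $1/\epsilon$ for gradient descent is also known, see [8, Sec. 3].

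In this paper, we observe that it suffices to examine a single pulse, provided that the flux error is not squared. The contributions are: (1) we prove the writing theorem from a one-line estimate, under its original hypotheses of an attainable target, a strictly increasing $\beta$-Lipschitz memductance, and $\alpha T<2/\beta$; (2) we obtain from the same line an explicit writing time of order $1/\epsilon$. The proof needs no quadratic expansion, grouping of steps, limit, or auxiliary lemma.

The model and the controller are those of [3]. The distinction between steps that do and do not overshoot is present in [7], [8], and proving termination by a decreasing quantity is a classical method [9].

Section II recalls the model, and Section III recalls how the initial memductances are read. Section IV contains the writing theorem and its proof. Section V concludes.

*Notation:* The indices $k\in\{1,\dots,m\}$ and $l\in\{1,\dots,n\}$ label rows and columns. The $(k,l)$ entry of a matrix $W_d$ is $W_{d,kl}$.

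## II. MEMRISTOR NETWORKS

### A. Memristors

A flux-controlled memristor $M_{kl}$ has charge $q_{kl}=g_{kl}(\varphi_{kl})$, where $\varphi_{kl}$ is its flux and $g_{kl}:\mathbb R\to\mathbb R$ is continuously differentiable and strictly increasing. The derivative $W_{kl}=g_{kl}'$ is the *memductance*. The voltage and current satisfy
$$\tfrac{d}{dt}\varphi_{kl}=V_{kl},\qquad I_{kl}=W_{kl}(\varphi_{kl})V_{kl}.$$
We adopt Assumption 2 of [3], where "strictly monotone" is defined to mean strictly increasing.

**Assumption 1.** Each $W_{kl}$ is strictly increasing, and there is a $\beta>0$ such that
$$|W_{kl}(\varphi)-W_{kl}(\varphi')|\le\beta|\varphi-\varphi'|\quad\text{for all }\varphi,\varphi'\in\mathbb R.$$

### B. Memristive crossbar arrays

In an $m\times n$ array, $M_{kl}$ joins row $k$ to column $l$ through a switch. We set $s_{kl}=1$ when this switch is closed and $s_{kl}=0$ when it is open. The rows are grounded, a voltage $P_l^A$ is applied to column $l$, and the current $J_k^B$ is measured at row $k$. The model of [3] is then
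$$\tfrac{d}{dt}\varphi_{kl}=s_{kl}P_l^A,\qquad -J_k^B=\sum_{j=1}^n s_{kj}W_{kj}(\varphi_{kj})P_j^A. \tag{1}$$

### C. Problem statement

Let $\mathcal D$ be the set of *attainable* matrices, that is, those $W_d\in\mathbb R_{>0}^{m\times n}$ for which there are fluxes $\varphi_{d,kl}$ with
$$W_{kl}(\varphi_{d,kl})=W_{d,kl}\quad\text{for all }k,l.$$
These fluxes enter only the analysis and need not be known to the controller.

**Problem 1 (Writing).** Given $W_d\in\mathcal D$, $\epsilon>0$, and arbitrary initial fluxes, choose the voltages and switches so that, after a finite time, $|W_{d,kl}-W_{kl}(\varphi_{kl})|\le\epsilon$ for all $k,l$.

## III. READING

The controller first checks whether writing is needed, so it requires the initial memductances. For completeness, we recall the experiment and argument of [3, Theorem 1].

Close all switches. Fix $\tau>0$ and times with $t_1\ge2\tau$ and $t_{l+1}\ge t_l+4\tau$. Let $P_l^A$ equal $1$ on $[t_l-\tau,t_l+\tau)$, equal $-1$ on the rest of $[t_l-2\tau,t_l+2\tau)$, and vanish elsewhere.

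**Proposition 1.** For any initial fluxes, the currents in this experiment determine all initial memductances uniquely, and all fluxes are restored at time $t_n+2\tau$.

*Proof:* If $t\in\{t_1,\dots,t_n,t_n+2\tau\}$, every column voltage has zero integral over $[0,t]$, so every flux has its initial value at time $t$. At time $t_l$, column $l$ has voltage $1$ and the other columns have voltage $0$. Hence (1) gives $-J_k^B(t_l)=W_{kl}(\varphi_{kl}(0))$. ∎

## IV. WRITING

### A. Controller

To write $M_{kl}$, close its switch and open all others. By (1), the other fluxes stay constant, while
$$\tfrac{d}{dt}\varphi_{kl}=P_l^A,\qquad -J_k^B=W_{kl}(\varphi_{kl})P_l^A. \tag{2}$$
The following controller is Algorithm 1 of [3], with the measured error named $e_i$.

**Algorithm 1.** Let $\alpha,T>0$. If $|W_{d,kl}-W_{kl}(\varphi_{kl}(0))|\le\epsilon$, stop at time $0$. Otherwise, hold $P_l^A=1$ on $[0,T]$ and repeat the following for $i=1,2,\dots$:

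1. Compute $e_i=-J_k^B(iT)/P_l^A(iT)-W_{d,kl}$ from the measured current.
2. Stop at time $iT$ if $|e_i|\le\epsilon$.
3. Otherwise, hold $P_l^A=-\alpha e_i$ on $(iT,(i+1)T]$.

We call an execution of step 3 a *feedback pulse*. The next statement is [3, Theorem 2], supplemented with a bound on the stopping time.

**Theorem 1.** Let Assumption 1 hold, let $W_d\in\mathcal D$ and $\epsilon>0$, and let only the switch of $M_{kl}$ be closed. Suppose that $\alpha,T>0$ satisfy $\alpha T<2/\beta$, and put
$$c=\min\{\alpha T,\ 2/\beta-\alpha T\}>0.$$
Then, for any initial fluxes, Algorithm 1 is well defined and stops at a time
$$\hat T_{kl}\le T\left(1+\frac{|\varphi_{kl}(0)+T-\varphi_{d,kl}|}{c\,\epsilon}\right), \tag{3}$$
at which
$$|W_{d,kl}-W_{kl}(\varphi_{kl}(\hat T_{kl}))|\le\epsilon. \tag{4}$$

The idea is that a step of length $s$ towards a point at distance $r$ gains $s$ if it falls short and $2r-s$ if it overshoots. In both cases, the gain is $r-|r-s|=\min\{s,\,2r-s\}$.

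*Proof of Theorem 1:* Stopping at time $0$ gives (3) and (4), so assume that the algorithm starts. Every applied voltage equals $1$ or exceeds $\alpha\epsilon$ in modulus. Hence step 1 never divides by zero, and (2) gives
$$e_i=W_{kl}(\varphi_{kl}(iT))-W_{kl}(\varphi_{d,kl}).$$
In particular, (4) holds if the algorithm stops.

Let $x_i=\varphi_{kl}(iT)-\varphi_{d,kl}$. A feedback pulse has $|e_i|>\epsilon$ and, by (2), produces $x_{i+1}=x_i-\alpha Te_i$. By Assumption 1, $e_i$ has the sign of $x_i$, and $|x_i|\ge|e_i|/\beta$. Therefore
$$|x_i|-|x_{i+1}|=\min\bigl\{\alpha T|e_i|,\ 2|x_i|-\alpha T|e_i|\bigr\}\ge c\,|e_i|>c\,\epsilon. \tag{5}$$
Since a distance cannot become negative, there are at most $|x_1|/(c\epsilon)$ feedback pulses. Counting the initial pulse and using $x_1=\varphi_{kl}(0)+T-\varphi_{d,kl}$ gives (3). ∎

Writing one memristor leaves all other fluxes unchanged. Thus we also recover [3, Corollary 1], with an explicit time bound.

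**Corollary 1.** Let Assumption 1 hold, and let $\alpha,T>0$ satisfy $\alpha T<2/\beta$. Applying Algorithm 1 to each memristor in turn solves Problem 1. The total writing time is at most the sum over $k,l$ of the right-hand sides of (3).

**Remark 1.** The proof in [3] also shows that the recursion $x_{i+1}=x_i-\alpha Te_i$, continued without a stopping test, is globally asymptotically stable. This follows from (5) as well, since only its last inequality uses the test. Indeed, $|x_i|$ is nonincreasing and $\sum_i|e_i|\le|x_1|/c$, so $e_i\to0$. For any $\eta>0$, strict monotonicity shows that $|x_i|\ge\eta$ implies
$$|e_i|\ge\min_\pm|W_{kl}(\varphi_{d,kl}\pm\eta)-W_{d,kl}|>0.$$
Hence $x_i\to0$.

### B. Why these bounds?

Two examples, which are not needed for the proof, show that neither the gain condition nor the order of (3) can be improved over the class of memristors in Assumption 1. In both, $W_{d,kl}=w$ and $\varphi_{d,kl}=0$, and $g_{kl}$ is an antiderivative of the given positive function $W_{kl}$.

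First, suppose that $\alpha T\ge2/\beta$. Put $b=2/(\alpha T)\le\beta$, and choose $a>\epsilon/b$ and $w>b(a+1)$. The function
$$W_{kl}(\varphi)=\begin{cases}w+b\varphi,&|\varphi|\le a,\\ w+b\,\operatorname{sgn}(\varphi)\bigl(a+\tanh(|\varphi|-a)\bigr),&|\varphi|>a,\end{cases}$$
satisfies Assumption 1. From $\varphi_{kl}(0)=-a-T$, the algorithm starts, and $x_i$ alternates between $-a$ and $a$. Since $|e_i|=ab>\epsilon$, it never stops.

Second, suppose that $\alpha T<2/\beta$, and fix $\lambda>1$, $w>0$, and $\varphi_{kl}(0)>0$. For $\epsilon<w/\lambda$, take
$$W_{kl}(\varphi)=w+\lambda\epsilon\tanh\!\left(\frac{\beta\varphi}{\lambda\epsilon}\right).$$
This is a smooth variant of the familiar Huber example for gradient descent, see [8], and it satisfies Assumption 1. The tolerance is met only when $|\varphi_{kl}|\le(\lambda\epsilon/\beta)\operatorname{artanh}(1/\lambda)$, and each feedback pulse moves the flux by less than $\lambda\alpha T\epsilon$. For small $\epsilon$, the algorithm therefore starts and needs at least
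$$\frac{|x_1|}{\lambda\alpha T\epsilon}-\frac{\operatorname{artanh}(1/\lambda)}{\alpha T\beta}$$
feedback pulses. So the order $1/\epsilon$ is optimal for a bound that is uniform over this class. If $\alpha T\le1/\beta$, then $c=\alpha T$, and taking $\lambda$ close to $1$ shows that the leading constant is optimal too. The device in this example depends on $\epsilon$, and a fixed device may be written faster.

## V. CONCLUSION

We gave a short proof of the writing theorem of [3]. For an attainable target, a strictly increasing $\beta$-Lipschitz memductance, and $\alpha T<2/\beta$, each feedback pulse brings the flux closer to its desired value by at least a fixed amount. Termination and a bound on the writing time then follow by counting pulses.

A natural next question is whether the same estimate gives explicit writing times for the layered networks of [4], or in the presence of measurement noise.
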